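# Quasi-Polynomial-Time Spectrum Balancing for Cables and Fading Radio Networks in the Many-Carrier Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal spectrum balancing takes time exponential in the number of users $K$, and the underlying problem is NP-hard. This paper shows that near-optimal spectra can be found much faster on physically structured channels, even when every pair of users has its own coupling factor. We work in the many-carrier limit, with piecewise-constant channels, interference treated as noise, per-user total power constraints, and no spectral masks. The channels are branching cable plants with far-end crosstalk, or radio networks in a fixed dimension whose direct and cross gains are governed by a common path-loss law. The coupling factors may be arbitrary within a fixed positive range. They may also be independent Rayleigh fades known to the optimizer, in which case the result holds with high probability. For fixed $\epsilon$, and data of size and dynamic range polynomial in $K$, a deterministic dual algorithm attains a fraction $1-\epsilon$ of the optimal weighted sum rate or max-min rate in time $\exp(\mathrm{polylog}\,K)$. For a single binder whose coupling factors vary by a fixed ratio $\rho>1$, the time is $K^{O(\log K)}$, and a fraction $(1-\epsilon)/\rho$ is attainable in polynomial time. Under the exponential time hypothesis, both single-binder results are essentially best possible.**

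***Index Terms*—Approximation algorithms, computational complexity, digital subscriber lines (DSLs), duality, dynamic spectrum management, fading, spectrum balancing.**

## I. Introduction

USERS of a shared cable or radio band interfere with one another, and the joint choice of their transmit spectra is a nonconvex problem. Its size is set by the number of carriers and by the number of users $K$. Yu and Lui [1] dealt with the first of these. They showed that frequency sharing closes the duality gap as the carriers become narrow, so that the problem separates across tones. Each tone still calls for a search over $K$ power levels, which in optimal spectrum balancing (OSB) [2] is exponential in $K$. To avoid this cost, [1] proposed iterative spectrum balancing (ISB), which performed well in simulations but has no optimality guarantee. This leaves open how much computation a guarantee requires.

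This paper studies that question for crosstalk that is the product of a nominal gain, set by the layout of the network, and a coupling factor particular to each pair of users. The second factor represents the placement of two pairs within a cable, or the fading between two antennas. It supplies about $K^2$ free parameters per tone, so the layout alone does not determine the optimum.

Our main result (Theorem 2) is that, in the many-carrier limit without spectral masks, the problem can be solved to any fixed relative accuracy in quasi-polynomial time. It covers branching cable plants with far-end crosstalk, and path-loss radio networks in any fixed dimension. The data must have polynomial size and dynamic range. The coupling factors may be arbitrary within a fixed positive range or, with high probability, independent Rayleigh fades.

For a single binder with coupling factors in $[1,\rho]$, we determine the complexity almost exactly (Theorems 1 and 3). Time $K^{O(\log K)}$ suffices. Under the exponential time hypothesis (ETH), the exponent is optimal up to powers of $\log\log K$ once the required accuracy is high enough. Under the same hypothesis, the threshold for polynomial-time approximation is exactly $1/\rho$. This is the guarantee obtained by assuming that every pair has the worst coupling.

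Luo and Zhang [3] proved NP-hardness for general crosstalk. They later gave an approximation scheme for spectra restricted to frequency-division form [4]. Successive approximation methods [5], [6] are fast, but their guarantees are local. For gains determined by distance, the flexible-rate problem has approximation ratios $O(\log K)$ [7] and $O(\log\log\Delta)$ [8], where $\Delta$ measures the diversity of link lengths and rates. For a common fixed rate, the ratio improves to $O(\log^*\Delta)$ [9]. Rayleigh fading is treated in [10], where performance is averaged over the fades. Here the spectra are optimized for the realized gains. We know of no earlier $(1-\epsilon)$ guarantee in subexponential time for channels with pair-dependent coupling.

Several of our tools are borrowed. Fixing the interference levels to obtain a convex problem is a familiar device [11]. Enumeration of sparse samples is used for Nash equilibria in [12], and our sampling rule is the sensitivity sampling of [13]. The shifted grids follow [14], and the dual updates use approximate separation [15], [16]. The lower bounds start from [17], [18], and pass from power allocations to dense subgraphs in the spirit of [19]. The main new step is a bound on the sensitivity of the crosstalk that leaves a region of the network. This bound survives deep fades, and it lets a few transmitters stand in for the whole region at every outside receiver.

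Section II describes the models. Section III reduces the problem to a per-tone oracle. Section IV develops the sparse description of interference and treats a single binder. Section V treats cable plants and radio networks. Section VI gives the lower bounds, and Section VII concludes.

## II. System Model

### A. The Optimization Problem

There are $K\ge2$ users and $N$ frequency bands, of widths $W_n>0$. In band $n$, user $k$ has direct gain $h_k^n>0$, which includes the gap to capacity, and noise density $\sigma_k^n>0$. The crosstalk gain from transmitter $j$ to receiver $k$ is $G^n_{jk}\ge0$, with $G^n_{kk}=0$. A row vector $p\ge0$ of power spectral densities gives user $k$ the rate

$$r_k^n(p)=\ln\left(1+\frac{h_k^np_k}{\sigma_k^n+(pG^n)_k}\right)\tag{1}$$

per unit bandwidth. The fraction in (1) is the signal-to-interference-plus-noise ratio (SINR). Let $n(f)$ be the band containing frequency $f$. The problem is

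$$\begin{aligned}\text{maximize}\quad&\min_{1\le i\le m}\ \sum_{k=1}^K\omega_{ik}\int r_k^{n(f)}(p(f))\,df\\ \text{subject to}\quad&\int p_k(f)\,df\le P_k,\qquad p_k(f)\ge0\quad\forall k.\end{aligned}\tag{2}$$

Here $P_k>0$, and each weight vector $\omega_i$ is nonnegative and nonzero. The case $m=1$ is the weighted sum-rate problem [1, eq. (9)] for piecewise-constant channels. Diagonal weights give the weighted max-min problem, and hence the boundary of the rate region in any direction. Since $p(f)$ may vary within a band, (2) is the many-carrier limit. Its supremum is denoted by $U^*$.

The input is rational and includes an accuracy $\epsilon\in(0,1/2)$. It also includes an integer $\Lambda$ that bounds $K$, $N$, $m$, $1/\epsilon$, the size of the layout described below, and all numerators and denominators. Let $L$ be the input length plus $1/\epsilon$.

Giving each user a fraction $1/K$ of one band shows that $U^*\ge\Lambda^{-8}$. The inequality $\ln(1+y)\le y$ shows that $U^*\le\Lambda^5$. We often use

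$$\ln(1+y/c)\ge c^{-1}\ln(1+y),\qquad c\ge1,\ y\ge0.\tag{3}$$

### B. Channel Models

We omit the band index when considering one band. In each band,

$$G_{jk}=a_j\,b_k\,g_{jk}\,\xi_{jk},\tag{4}$$

where $a_j,b_k\in[1/\Lambda,\Lambda]$. The *nominal gain* is $g_{jk}$, and the *coupling factor* is $\xi_{jk}$, with $\xi_{kk}=0$. A given parameter $\rho\ge1$ bounds the coupling factors. There are three models.

*1) Cable plant:* The layout is a rooted tree with edge lengths. Each line runs from a vertex to one of its descendants, and $g_{jk}$ is the length shared by lines $j$ and $k$. This is the usual far-end crosstalk law when all lines transmit in the same direction in the band. Attenuation is absorbed into $a_j$ and $b_k$. Any number of branches and remote terminals is allowed.

*2) Single binder:* Here $g_{jk}=1$ and $1\le\xi_{jk}\le\rho$ for $j\ne k$, and the factors $a_j,b_k$ are part of the input. This is a cable plant with one edge. It also covers lines from a common office whose lengths have a bounded ratio, since that ratio can be absorbed into $\rho$.

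*3) Radio network:* The layout consists of transmitter positions $u_j\in\mathbb R^d$ and receiver positions $v_k\in\mathbb R^d$, with $u_j\ne v_k$ for all $j,k$. The nominal gain is $g_{jk}=g(|u_j-v_k|)$. The function $g$ is positive and nonincreasing, and $g(2y)\ge2^{-\alpha}g(y)$ for all $y>0$. The direct gains satisfy $h_k\le\rho a_kb_kg_{kk}$.

In models 1 and 3, the algorithm is given the layout and the actual gains. It does not need the factorization (4). Individual coupling factors may be tiny or zero, provided that deep fades are not concentrated.

*Definition 1:* Let $t=\lceil50\ln(KN)\rceil$. A receiver $k$ is *exceptional* for a set $J$ of transmitters if $\xi_{jk}\ge1$ holds for fewer than $|J|/4$ of the $j\in J$. The coupling is *$\rho$-admissible* if, in every band,

1. $0\le\xi_{jk}\le\rho$ for all $j,k$, and
2. every set $J$ with $|J|\ge t$ has at most $t$ exceptional receivers.

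Off-diagonal factors chosen arbitrarily in $[1,\rho]$ are admissible. Random factors are covered by the next result.

*Proposition 1:* Suppose that, within each band, the off-diagonal factors are independent and each is at least 1 with probability at least $1/2$. Then condition 2 fails with probability at most $(KN)^{-t}$.

*Proof:* Fix a band and a set $J$ of size $i\ge t$. By Hoeffding's inequality, a given receiver is exceptional with probability at most $e^{-2i/25}$. These events are independent across receivers. There are at most $K^{i+t}\le K^{2i}$ choices of $J$ and of $t$ receivers. Their total probability is at most $K^{2i}e^{-2it/25}\le(KN)^{-2i}$. Summing over $i\ge t$ and over the bands gives the claim. ■

Under independent Rayleigh fading, the factors are exponential variables, which we scale to have median 1. With probability $1-O(1/(KN))$, the coupling is then admissible with $\rho=3\log_2(KN)$. On the same event, all fades, including those of the direct links, lie in $[(KN)^{-3},\rho]$. Rounding the gains up by a relative amount at most $\epsilon$ preserves the hypotheses with $2\rho$ in place of $\rho$. By (3), it changes the rates by a factor of at most $1+\epsilon$.

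Table I summarizes the results for fixed $\epsilon,\rho,d,\alpha$ and $\Lambda=K^{O(1)}$. The lower bounds assume $\rho>1$, and $\tilde\Omega$ hides powers of $\log\log K$.

TABLE I
COMPLEXITY IN THE NUMBER OF USERS

| Channel | Fraction of $U^*$ | Time |
|---|---|---|
| Cable plant or radio network, admissible coupling | $1-\epsilon$ | $\exp(\mathrm{polylog}\,K)$ |
| Single binder | $1-\epsilon$ | $K^{O(\log K)}$ |
| Single binder | $1-\epsilon$, small $\epsilon$ | $K^{\tilde\Omega(\log K)}$ needed under ETH |
| Single binder | $(1-\epsilon)/\rho$ | polynomial |
| Single binder | $1/\rho+\epsilon$ | not polynomial under ETH |

## III. Dual Optimization With an Approximate Oracle

This section reduces (2) to a problem on one tone. Throughout, $\delta$ is a sufficiently small constant multiple of $\epsilon$. Let $\Pi$ be the set of integer powers of $1+\delta$ in $[\Lambda^{-c_0},\Lambda^{c_0}]$, where $c_0$ is a large absolute constant.

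A user is *active* if its power is positive. A vector $p$ is *tame* in a band if every active user has power in $\Pi$ and SINR at least $\delta^2/2$. Switching users off preserves tameness.

Little is lost by using tame vectors only. Intuitively, a user with a very low SINR can concentrate its power on part of the band. Its own rate barely changes, and the other users do not lose on average, because a rate is convex in the interference.

*Lemma 1:* Problem (2) has feasible spectra of value at least $(1-O(\delta))U^*$ that use only tame vectors.

*Proof:* Start with spectra of value at least $(1-\delta)U^*$.

First, switch off all users wherever some density exceeds $p_{\max}=\Lambda^{25}/\delta^2$. These frequencies have measure at most $\Lambda^2/p_{\max}$. By $\ln(1+y)\le\sqrt y$ and the Cauchy–Schwarz inequality, each user loses at most $\Lambda^{5/2}/\sqrt{p_{\max}}$ in rate. The objective therefore loses at most $\delta\Lambda^{-8}\le\delta U^*$.

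Next, fix a frequency, and let $y_k$ be the SINR of user $k$. Independently, let each user with $0<y_k<\delta$ transmit with probability $y_k/\delta$, at power

$$p_k\delta/y_k=\delta\bigl(\sigma_k+(pG)_k\bigr)/h_k\le\Lambda^{O(1)}.$$

The other users are unchanged. Mean powers are preserved, and the interference at each receiver is independent of that user's own choice. By Jensen's inequality, the expected rate of user $k$, given that it transmits, is at least $\ln(1+\max(y_k,\delta))$. Its unconditional expected rate is thus at least $(1-\delta)\ln(1+y_k)$.

Now switch off every user whose realized SINR is below $\delta^2$. This costs a transmitting user at most $\delta^2$, out of a conditional expected rate of at least $\delta/2$. Round the remaining powers down to powers of $1+\delta$. By (3), this costs a further factor of at most $1+\delta$. The resulting vector is tame.

Averaging over a band gives a probability distribution on its finitely many tame vectors. Divide the band into sub-bands in these proportions. The resulting powers and rates equal the expectations above. ■

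A *column* for band $n$ is a pair $(p,y)$ of nonnegative rational vectors with $y\le r^n(p)$.

*Definition 2:* An *oracle* takes a band $n$ and vectors $w,\lambda\ge0$, and returns a column satisfying

$$w\cdot y-\lambda\cdot p\ \ge\ \theta\max_{p'\ \mathrm{tame}}\bigl\{\theta\,w\cdot r^n(p')-\lambda\cdot p'\bigr\},\tag{5}$$

where $\theta=1-O(\delta)$ is fixed and at most 1. The bit length of the column must be bounded by a polynomial in $L$ that does not depend on $w,\lambda$.

*Proposition 2:* With $L^{O(1)}$ oracle calls and $L^{O(1)}$ further time, one can find feasible spectra of value at least $(1-\epsilon)U^*$. If each band consists of at least $(K+m)/\epsilon$ equal carriers, the spectra can be made constant on every carrier at the cost of another factor $1-\epsilon$.

*Proof:* Given a set of columns $(p^c,y^c)$, assigning widths $\mu_c\ge0$ to them is the linear program

$$\max T'\quad\text{subject to}\quad\sum_{c\text{ in band }n}\mu_c\le W_n,\quad\sum_c\mu_cp^c\le P,\quad\sum_c\mu_c\,\omega_i\cdot y^c\ge T'.\tag{6}$$

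Every solution gives feasible spectra of value at least $T'$. The dual has variables $z,\lambda,\nu\ge0$ with $\sum_i\nu_i=1$. Put $w=\sum_i\nu_i\omega_i$. The dual minimizes $W\cdot z+P\cdot\lambda$ subject to

$$z_n\ge w\cdot y^c-\lambda\cdot p^c\quad\text{for every column }c\text{ in band }n.\tag{7}$$

For a target $T$, run the ellipsoid method on the dual with the added constraint $W\cdot z+P\cdot\lambda\le T$. At a point satisfying the explicit constraints, call the oracle in every band. If a returned column violates (7), use it as a cut. Otherwise accept the point. As in [15], [16], one of two outcomes occurs after polynomially many steps.

In the first, the cuts show that the system is infeasible. By linear programming duality, (6) then has value greater than $T$ on the returned columns.

In the second, a point is accepted. By (5), every tame $p'$ in band $n$ then satisfies

$$w\cdot r^n(p')\le z_n/\theta^2+\lambda\cdot p'/\theta.$$

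Integrating this along the spectra of Lemma 1 gives $(1-O(\delta))U^*\le T/\theta^2$.

Try $T=\Lambda^{-9}(1+\delta)^i$ for $i=0,1,\ldots$. The bounds on $U^*$ show that the first target gives the first outcome, and that the second outcome occurs within $O(\delta^{-1}\log\Lambda)$ targets. The target just before it yields spectra of value at least $(1-O(\delta))U^*$.

For the last claim, take a basic optimal solution of (6). It has at most $N+K+m$ nonzero variables, counting $T'$ and the slacks. Each band accounts for at least one, so no band uses more than $K+m$ columns. Round each $(1-\epsilon)\mu_c$ up to a width $\mu'_c$ consisting of whole carriers. The new widths fit in the band. Multiply $p^c$ by $(1-\epsilon)\mu_c/\mu_c'$. The power constraints still hold, and by (3) each user keeps a fraction $1-\epsilon$ of its rate. ■

## IV. Sparse Description of Interference

Once upper limits on the interference at all receivers are fixed, the per-tone problem is convex. It is therefore enough to search over interference vectors. There can be far fewer of these, up to a small relative error, than there are power vectors.

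For a nonnegative matrix $A$ and a vector $p\ge0$, define the *total sensitivity*

$$s(p,A)=\sum_j\max_k\frac{p_jA_{jk}}{(pA)_k},\tag{8}$$

with $0/0=0$. The $j$th term is the largest share that transmitter $j$ has in the interference at any receiver. This quantity is unchanged by scaling $p$ or the columns of $A$. It is also subadditive:

$$s(p,A+A')\le s(p,A)+s(p,A').\tag{9}$$

The next lemma is the form of sensitivity sampling [13] that we need.

*Lemma 2:* Let $A$ have at most $K$ rows and at most $K$ columns, and let $0<\gamma\le1/2$. For every $p\ge0$ there is a vector $q\ge0$ with $O(1+s(p,A)\gamma^{-2}\log K)$ nonzero entries such that

$$pA\le qA\le e^{4\gamma}pA.\tag{10}$$

Each nonzero $q_j$ is an integer power of $1+\gamma$ in $[p_j,3Kp_j]$.

*Proof:* Let $s_j$ be the $j$th term of (8), and let $M=3\gamma^{-2}\ln(8K)$. Keep row $j$ independently with probability $\chi_j=\min(1,1/K+Ms_j)$, and give it weight $p_j/\chi_j$. The resulting sum in column $k$ has mean $(pA)_k$. Each of its terms with $\chi_j<1$ is at most $(pA)_k/M$. By the Chernoff bound, its relative error exceeds $\gamma$ with probability at most $2e^{-\gamma^2M/3}=1/(4K)$.

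By Markov's inequality, at most $2(1+Ms(p,A))$ rows are kept with probability at least $1/2$. Hence some outcome is both sparse and accurate in all columns. Divide its weights by $1-\gamma$, and round the nonzero ones up to powers of $1+\gamma$. ■

### A. A Single Binder

Let $\phi_k(\pi,\tau)$ be a rational number between $1-\delta$ and $1$ times $\ln(1+h_k\pi/(\sigma_k+\tau))$. Such a number can be computed in polynomial time.

*Theorem 1:* Suppose that every band follows the single-binder model. Then deterministic algorithms find feasible spectra for (2)

a) of value at least $(1-\epsilon)U^*$, in time $L^{O(\rho\epsilon^{-2}\log K)}$;

b) of value at least $(1-\epsilon)U^*/\rho$, in time $L^{O(1/\epsilon)}$.

*Proof:* Suppose that a list $\mathcal I$ of nonnegative vectors contains, for each tame $p'$, a vector $I$ with $p'G\le I\le(1+O(\delta))p'G$. For each $I\in\mathcal I$, introduce variables $x_{k\pi}\ge0$ for $\pi\in\Pi$, with $\sum_\pi x_{k\pi}\le1$. Put

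$$p_k=\sum_\pi x_{k\pi}\pi,\qquad y_k=\sum_\pi x_{k\pi}\phi_k(\pi,I_k),$$

and maximize $w\cdot y-\lambda\cdot p$ subject to $pG\le I$. This is a linear program. By concavity of the logarithm, each feasible point gives a column. Every tame $p'$ is feasible for its own $I$, with $y\ge(1-O(\delta))r(p')$. Returning the best optimal vertex over all $I$ therefore gives an oracle. By Proposition 2, it remains to construct short lists.

For a), let user 1 have the largest value of $a_jp_j$. For every $k$, we have $(pG)_k\ge b_k\sum_{j\ne1}a_jp_j$. The terms of (8) with $j\ne1$ thus sum to at most $\rho$, so $s(p,G)\le1+\rho$. Let $\mathcal I$ consist of the vectors $qG$, where $q$ ranges over all vectors of the sparsity and range allowed by Lemma 2 with $\gamma=\delta$. There are $L^{O(\rho\delta^{-2}\log K)}$ of them.

For b), replace the off-diagonal gains by $\bar G_{jk}=\rho a_jb_k$. By (3), the optimum falls by a factor of at most $\rho$. Any spectra perform at least as well on $G$ as on $\bar G$. With $T=\sum_ja_jp_j$,

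$$(p\bar G)_k=\rho b_k(T-a_kp_k).$$

For all but at most $1/\delta$ users, $T-a_kp_k\ge(1-\delta)T$. List all choices of the remaining users, together with rounded-up values of $T$ and of $T-a_kp_k$ for those users. This list has size $L^{O(1/\delta)}$. ■

### B. Sensitivity Under Fading

In an extended network, each transmitter may dominate its own neighborhood, so the whole matrix can have sensitivity of order $K$. We instead bound the sensitivity of the block that carries interference out of a region. The relevant structure is as follows.

*Definition 3:* For $c\ge1$, a nonnegative matrix is a *$c$-staircase* if its rows can be ordered so that each row is entrywise at most $c$ times every earlier row.

*Lemma 3:* Let the coupling be $\rho$-admissible. Let $A$ be a submatrix of $G$ whose nominal gains form a sum of $R$ $c$-staircases. If the nonzero entries of $p$ lie in $\Pi$, then

$$s(p,A)=O\bigl(R\,(t+c\rho)\log K\log\Lambda\bigr).$$

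*Proof:* Divide the active rows into $O(\log\Lambda)$ classes, within each of which $a_jp_j$ varies by a factor of at most 2. By (9), it suffices to prove a bound of $O((t+c\rho)\log K)$ for one class and one staircase. Denote that staircase by $(g'_{jk})$, and number the rows of the class in staircase order.

For $i=t,2t,4t,\ldots$, up to the number of rows, let $J_i$ be the set of the first $i$ rows. Only $O(t\log K)$ columns are exceptional for some $J_i$. The shares in one column sum to at most 1, so these columns add $O(t\log K)$ to (8). The first $t$ rows add at most $t$.

Now take a row $j$ with $i<j\le2i$, and a column $k$ that is not exceptional for $J_i$. The contribution of row $j$ to column $k$ is at most $\rho a_jp_jb_kg'_{jk}$. At least $i/4$ rows of $J_i$ have coupling factor at least 1 in this column. Each of them contributes at least $a_jp_jb_kg'_{jk}/(2c)$. The share of row $j$ is therefore at most $8c\rho/i$. Summing over $j$ gives at most $8c\rho$ for each of the $O(\log K)$ values of $i$. ■

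## V. Spectrum Balancing in Cable Plants and Radio Networks

### A. A Recursive Search

Transmitters and receivers are both called *terminals*. A *decomposition* is a rooted tree of bounded degree whose leaves are the terminals. We identify each node $B$ with the set of terminals below it. Let $G_B$ be the submatrix of $G$ formed by the transmitters in $B$ and the receivers outside $B$. Let $p_B$ be the corresponding part of $p$.

A *mode* is a pair $(\pi,\tau)$, consisting of a power $\pi\in\Pi$ and an interference tolerance $\tau$. The tolerance is either zero or an integer power of $1+\delta$ in $[\Lambda^{-c_0-3},\Lambda^{c_0+3}]$. Each user has a given rational value, of bit length $L^{O(1)}$, for each mode.

An *assignment* gives modes $(p_k,\tau_k)$ to some users and switches the others off. Its value is the sum of the chosen mode values. It is *$\beta$-feasible* if $(pG)_k\le\beta\tau_k$ for every active $k$. An active user is *open* at $B$ if exactly one of its terminals is in $B$.

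*Proposition 3:* Let a decomposition of height $H$ and bounds $\bar s,\bar m$ be given. In time $\exp(\mathrm{poly}(H,\bar s,\bar m,1/\delta,\log\Lambda))$, one can find a $(1+\delta)$-feasible assignment that is at least as valuable as every 1-feasible assignment with the following property: at each node $B$, at most $\bar m$ users are open and $s(p_B,G_B)\le\bar s$.

*Proof:* Put $\gamma=\delta/(8H)$. A *label* of $B$ has two parts. The first is a list of at most $\bar m$ users that have exactly one terminal in $B$, with a mode for each. The second is a vector $q_B$ supported on $O(1+\bar s\gamma^{-2}\log K)$ transmitters in $B$. Its nonzero entries are powers of $1+\gamma$ between $\min\Pi$ and $6K\max\Pi$. The root has an empty list and $q=0$.

For a receiver $k\in B$, define

$$F_B(k)=\sum_{B'}(q_{B'}G)_k,$$

where $B'$ ranges over the siblings of $B$ and the siblings of its ancestors. A labeling is *valid* if it meets four conditions.

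1. If a user's terminals lie in different children of a node, then the user is listed, with one common mode, at all nodes containing exactly one of its terminals, or at none of them.
2. If transmitter $j$ is listed with power $\pi$ at its leaf $B$, then $(q_BG)_k\ge\pi G_{jk}$ for all $k$.
3. For each internal node $B$ and receiver $k\notin B$, we have $(q_BG)_k\ge\sum_C(q_CG)_k$, where $C$ ranges over the children of $B$.
4. If receiver $k$ is listed with tolerance $\tau$ at its leaf $B$, then $F_B(k)\le(1+\delta)\tau$.

By condition 1, a valid labeling defines an assignment. Conditions 2 and 3 show by induction that $q_BG_B\ge p_BG_B$. The siblings along the path to a receiver partition all the other terminals. Condition 4 therefore makes the assignment $(1+\delta)$-feasible.

Conversely, take a 1-feasible assignment with the stated property. At each node, list its open users. At a nonroot node $B$ of height $i$, obtain $q_B$ by applying Lemma 2 to $e^{4\gamma i}p_B$ and $G_B$. Then

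$$e^{4\gamma i}p_BG_B\le q_BG_B\le e^{4\gamma(i+1)}p_BG_B.$$

A child has smaller height than its parent, so conditions 2 and 3 hold. Condition 4 holds because $e^{4\gamma H}\le1+\delta$.

It remains to find the best valid labeling. Condition 1 can be checked locally, by comparing the lists of a node and its children. Count each user's value at the node where its terminals separate. Given the label of $B$ and the vector $F_B$, try all labels for the children of $B$, check the local conditions, and compute $F_C$ for each child $C$. The subproblems at the children are then independent, and are solved recursively. If a node has at most $X$ labels, there are $(2X)^{O(H)}$ calls. Finally, $\log X$ is polynomial in $H,\bar s,\bar m,1/\delta$ and $\log\Lambda$. ■

Call a quantity *moderate* if it is bounded by a polynomial in $\rho$, $1/\epsilon$ and $\log\Lambda$. The polynomial may depend on $d$ and $\alpha$. We now construct decompositions for which $H$, $\bar s$ and $\bar m$ are moderate.

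### B. Cable Plants

*Lemma 4:* A cable plant has a decomposition, computable in polynomial time, of height $O(\log K)$. At each node, at most one user is open, and the nominal gains of $G_B$ form a sum of $O(\log K\log\Lambda)$ 2-staircases.

*Proof:* Extend each line, at the end farther from the root, to a new leaf representing its user. Use edges of length zero, and add more such edges so that all degrees are at most 3. A component containing at least two users has an edge whose deletion leaves at most two thirds of them on each side. Delete such edges recursively. When one user remains, separate its two terminals. The height is $H=O(\log K)$. Users can be open only at the leaves of the decomposition, where $G_B$ has at most one row.

Consider any other node $B$. It corresponds to a component $Z$ of the cable tree, with top vertex $o$. At most $H$ deleted edges hang below $Z$. Each line of $B$ lies in the union of $Z$ and the path from the root to $o$. We split its overlaps accordingly.

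Above $o$, the lines of $B$ occupy nested segments ending at $o$. Ordered by decreasing length, their overlaps with outside lines form a 1-staircase.

An outside line that uses an edge of $Z$ must leave $Z$ through one of the deleted edges below it. Fix such an edge $e$, retain the columns of the lines that leave through $e$, and set the other columns to zero. On the path from $o$ to $e$, line $j$ of $B$ occupies an interval of depths $[y_j-\ell_j,y_j]$, possibly empty. If outside line $k$ starts at depth $z_k$, then the overlap within $Z$ is

$$\min\{\ell_j,\ (y_j-z_k)^+\}.$$

Nonzero values of $\ell_j$ lie in $[1/\Lambda,\Lambda^2]$. Divide the rows into $O(\log\Lambda)$ classes in which $\ell_j$ varies by a factor of at most 2. Each class, ordered by decreasing $y_j$ and padded with zero rows, is a 2-staircase. Summing over $e$ completes the proof. ■

### C. Radio Networks

A radio link has two ends, which a partition of space may separate. Tameness limits how many active links can be separated at one node.

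*Lemma 5:* Consider a radio network with $\rho$-admissible coupling. One can construct a family of $\Lambda^{O(1)}$ decompositions, each on a subset of the users, such that every user is retained in at least a fraction $1-\delta$ of them. Each has height $O(\log\Lambda)$, and at each node $B$,

a) the nominal gains of $G_B$ form a sum of a moderate number of $2^\alpha$-staircases;

b) every tame vector has a moderate number of open users.

*Proof:* Use nested grids of half-open cubes, with sides $D=2^i$ in $[\Lambda^{-2}/2,4\Lambda]$. Let $H_0$ be the number of grids, and let $D_{\min}$ and $D_{\max}$ be the extreme sides. Let $x$ be the largest power of 2 not exceeding $\delta/(4dH_0)$. Translate all grids by $(z,\ldots,z)$, where $z$ ranges over the multiples of $xD_{\min}$ in $[0,D_{\max})$.

Discard a user if, for some $D$, one of its terminals is at distance less than $xD$ from a hyperplane of the grid of side $D$. For one terminal, coordinate and grid, this happens for at most a fraction $2x$ of the shifts. Each user is thus discarded for at most a fraction $\delta$ of them.

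The root of the decomposition contains all retained terminals, and the nonempty cubes form the nodes below it. A smallest cube contains only one location, so it holds only transmitters or only receivers. Split these by repeated halving. The added nodes inherit a) and b) from their cube. It therefore suffices to consider a cube $B$ of side $D$.

For a), divide $B$ into $\lceil\sqrt d/x\rceil^d$ cubes of diameter at most $xD$. Every retained transmitter in $B$ is at distance at least $xD$ from every outside receiver. For two transmitters in the same small cube, the distances to an outside receiver differ by a factor of at most 2. Their nominal gains thus differ by a factor of at most $2^\alpha$. Each small cube gives one staircase.

For b), note that every open user has length $|u_j-v_j|\ge xD$. Let $E$ be the set of open users whose receivers are in $B$. For $j,k\in E$,

$$|u_j-v_k|\le(1+\sqrt d/x)\,|u_j-v_j|.$$

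Hence $g_{jk}\ge g_{jj}/V$, where $V=(2+2\sqrt d/x)^\alpha$ is moderate.

Suppose that $|E|>2t$. Let $J$ consist of the $\lfloor|E|/2\rfloor$ members of $E$ with the largest values of $y_j=a_jp_jg_{jj}$. Then $|J|\ge t$ and $|E\setminus J|>t$, so some $k\in E\setminus J$ is not exceptional for $J$. Its interference is at least $b_ky_k|J|/(4V)$, while its signal power is at most $\rho b_ky_k$. Tameness gives $|J|\le8\rho V/\delta^2$. Thus $|E|$ is moderate.

For the open users whose transmitters are in $B$, the same argument applies with $y_j=a_jp_j$ and the inequality $g_{jk}\ge g_{kk}/V$. ■

### D. The Main Theorem

*Theorem 2:* Consider problem (2) on a cable plant, or on a radio network with fixed $d$ and $\alpha$, as defined in Section II. If the coupling is $\rho$-admissible, then a deterministic algorithm finds feasible spectra of value at least $(1-\epsilon)U^*$ in time

$$\exp\bigl(\mathrm{poly}(\rho,\,1/\epsilon,\,\log\Lambda)\bigr).$$

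*Proof:* By Proposition 2, it suffices to construct an oracle with this running time. Given $w$ and $\lambda$, assign to mode $(\pi,\tau)$ of user $k$ the value

$$w_k\,\phi_k(\pi,(1+\delta)\tau)-\lambda_k\pi.$$

Apply Proposition 3 to the decomposition of Lemma 4, or to every decomposition of Lemma 5. By these lemmas and Lemma 3, we can choose moderate bounds $\bar s$ and $\bar m$ that hold for all tame vectors. Return the best assignment found, with $y_k=\phi_k(p_k,(1+\delta)\tau_k)$ for active users and $y_k=0$ otherwise. Since the assignment is $(1+\delta)$-feasible, $(p,y)$ is a column.

To verify (5), take a tame $p'$. Give each active user the power $p'_k$, and round $(p'G)_k$ up to obtain its tolerance. By (3), the total value is at least $(1-O(\delta))w\cdot r(p')-\lambda\cdot p'$. Switch off the users of negative value, which can only increase the total. By averaging, some decomposition retains at least a fraction $1-\delta$ of the remaining value. The retained assignment is 1-feasible, and its power vector is tame. Proposition 3 finds an assignment that is at least as valuable, which proves (5). ■

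For fixed $\epsilon$ and $\Lambda=K^{O(1)}$, the time is $\exp(\mathrm{polylog}\,K)$ whenever $\rho$ is polylogarithmic. By Proposition 1 and the discussion after it, this includes independent Rayleigh fading with high probability. Admissibility concerns the fades alone, so the weights and power budgets may be chosen after the fades are observed.

## VI. Lower Bounds

### A. A Single Binder

ETH states that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. The *density* of a vertex set in a graph is the fraction of its pairs that are edges. We use two published results. In both, the task is to distinguish a $K$-vertex graph that has a clique of a given size $\kappa$ from a graph of the kind described.

*Fact A* [17]: There is a constant $\zeta_0>0$ such that, under ETH, time $K^{\tilde\Omega(\log K)}$ is needed when the alternative is that every set of $\kappa'$ vertices has density at most $1-\zeta_0$. Here $\kappa'=\kappa\,2^{-\tilde\Omega(\log K)}$.

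*Fact B* [18]: There is a constant $c>0$ such that, under ETH, polynomial time does not suffice when the alternative is that every set of $\kappa$ vertices has density at most $K^{-1/(\log\log K)^c}$.

In both cases we may assume that $\kappa/\ln K\to\infty$. In Fact A, this follows from $\kappa'\ge1$. In Fact B, a polylogarithmic $\kappa$ would leave a graph of the second kind with no edges.

The reduction rests on a simple observation. When direct gains are large, a high sum rate requires many users to share each frequency. It is then best for these users to be weakly coupled to one another.

*Theorem 3:* Assume ETH, and fix a rational $\rho>1$. Consider sum-rate maximization in (2) on a single binder with one band, equal direct gains, equal noise levels, equal power budgets, and $G_{jk}=G_{kj}\in\{1,\rho\}$ for $j\ne k$. Even when $\Lambda=K^{O(1)}$,

a) there is an $\epsilon_0>0$ such that guaranteeing a fraction $1-\epsilon_0$ of $U^*$ requires time $K^{\tilde\Omega(\log K)}$;

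b) for every fixed $\epsilon>0$, no polynomial-time algorithm guarantees a fraction $1/\rho+\epsilon$ of $U^*$.

*Proof:* Fix a small rational $\eta>0$. Given a graph, create one user per vertex. Set $G_{jk}=1$ for adjacent vertices and $G_{jk}=\rho$ for distinct nonadjacent ones. Set the bandwidth, noise levels and power budgets to 1, and the direct gains to $h=\eta\kappa$.

If the graph has a clique of size $\kappa$, let its members transmit at unit density. Each has SINR $\eta$, so

$$U^*\ge\kappa\ln(1+\eta)\ge(1-\eta)h.\tag{11}$$

Suppose instead that every set of $i_0=\lfloor\eta^4\kappa\rfloor$ vertices has density at most $1-\zeta$. By averaging, the same holds for all larger sets. We claim that

$$U^*\le h\bigl[1-(1-1/\rho)\zeta+O(\eta\ln(1/\eta))+o(1)\bigr],\tag{12}$$

where $o(1)$ refers to $K\to\infty$.

At a frequency with total power density $T>0$, let $x_k=p_k/T$. Call user $k$ *heavy* if $x_k>1/(\eta h)$, and *light* otherwise. We bound three contributions.

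First, the user with the largest power has rate at most $\ln(1+hT)$. Since $\int T\,df\le K$, this integrates to at most $\ln(1+hK)=o(h)$.

Second, every other heavy user receives interference at least $T/2$, and so has rate at most $\ln(1+2hx_k)$. There are at most $\eta h$ heavy users. By concavity, their total is at most $\eta h\ln(1+2/\eta)$.

Third, let $\mu$ be the sum of $x_k$ over the light users. If $\mu<\eta$, their total rate is at most $2\eta h$. Otherwise, put $\pi_k=x_k/\mu$ for light users and $\pi_k=0$ for the others. This is a probability vector with entries at most $1/M$, where $M=\eta^3\kappa$.

Form a random set $Z$ by including each vertex $k$ independently with probability $M\pi_k$. The number of ordered adjacent pairs in $Z$ is at most $(1-\zeta)|Z|(|Z|-1)+i_0^2$. Taking expectations and dividing by $M^2$ gives

$$\sum_{j,k\ \mathrm{adjacent}}\pi_j\pi_k\le1-\zeta+\eta^2.$$

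Let $z_k\in[0,1]$ be the sum of $\pi_j$ over the vertices $j\ne k$ not adjacent to $k$. It follows that

$$\sum_k\pi_kz_k\ge\zeta-\eta^2-1/M.\tag{13}$$

A light user receives interference at least $T(1-x_k+(\rho-1)\mu z_k)$, and $x_k=o(1)$. Its rate is therefore at most $(1+o(1))h\pi_k$ times

$$\frac{\mu}{1+(\rho-1)\mu z_k}\le\frac1{1+(\rho-1)z_k}\le1-(1-1/\rho)z_k.$$

The first inequality uses $\mu\le1$, and the second uses convexity in $z_k$. Summing over $k$ and applying (13) bounds the third contribution. Integrating over frequency proves (12).

For a), use Fact A. Since $\kappa'\le i_0$ for large $K$, (12) applies with $\zeta=\zeta_0$. For small $\eta$, the bounds (11) and (12) are separated by a constant factor. Evaluating the sum rate of sufficiently accurate spectra would therefore distinguish the two cases.

For b), use Fact B. Every set of $i_0$ vertices lies in a set of $\kappa$ vertices, so its density is $O(\eta^{-8})\cdot o(1)$. Thus (12) applies with $\zeta=1-o(1)$. For small $\eta$ and large $K$, the ratio of (12) to (11) is below $1/\rho+\epsilon$. ■

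Part b) applies in particular to ISB run for polynomially many steps. It is a worst-case statement, and is consistent with the good performance reported in [1].

### B. The Role of Frequency Sharing

The many-carrier limit was introduced in [1] to close the duality gap. For radio networks, it is also needed for Theorem 2, unless all of NP can be solved in quasi-polynomial time.

*Proposition 4:* Suppose that there is one band, on which all spectra must be constant. For every fixed $\epsilon>0$, it is NP-hard to attain a fraction $16/17+\epsilon$ of the optimal weighted sum rate. This holds for radio networks with $d=1$, $g(y)=y^{-2}$, no fading, and $\Lambda=K^{O(1)}$.

*Proof:* We reduce from Max-Cut, for which this ratio is NP-hard [20]. Number the vertices. For each edge and each of its two orientations $(i,j)$, create a user with transmitter at $iD$ and receiver at $jD+1$. All gains follow $g$. Give each user power budget 1, noise level $\eta$, and weight $\eta/h_k$, where $\eta$ is a small constant. Take unit bandwidth, and let $D>1$ be the least integer with $K/(D-1)^2\le\eta^2$.

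Given a cut, activate at full power the users that point from its first side to its second. Each receives interference at most $\eta^2$, and has $h_k\le\eta^2$. Each therefore has weighted rate at least $1-2\eta$.

Conversely, for any feasible powers, let $x_i\in[0,1]$ be the largest power transmitted from position $iD$. User $(i,j)$ has weighted rate at most

$$\frac{\eta x_i}{\eta+x_j}\le x_i(1-x_j)+\eta.$$

The sum of the terms $x_i(1-x_j)$ is the expected size of a random cut, so it is at most the maximum cut size $C$. Since $C\ge K/4$, the optimum lies between $(1-2\eta)C$ and $(1+4\eta)C$. Taking $\eta$ small proves the claim. ■

## VII. Conclusion

On cable plants and radio networks with admissible coupling, the interference leaving each region of a suitable decomposition can be reproduced by a few transmitters. Combined with frequency sharing and a dual method, this gives near-optimal spectra in quasi-polynomial time, for fixed accuracy, polylogarithmic $\rho$, and data of polynomial size and range. For a single binder, the running time $K^{O(\log K)}$ is nearly optimal under ETH, and the polynomial-time approximation threshold is $1/\rho$.

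The exponents in Theorem 2 are large, so the algorithm is not a practical replacement for ISB. The lower bounds of Theorem 3 concern worst-case coupling factors. Whether independent Rayleigh fading allows a polynomial-time approximation scheme is left open.
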